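\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Unsupervised Speech Recognition with Unstructured Acoustic Models: A $d^{h/I}$ Law for Randomly Perturbed Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised speech recognition learns a recognizer from untranscribed speech and a language model. The known classification error bound for this task requires each speech unit to depend on a single label. We show that a limit on the size of the acoustic model can replace this structure. Take any language, perturb its $m$-gram weights slightly at random, and assume that the result is known. Take any family of at most $e^d$ acoustic models that is fixed before the perturbation and contains the true one. Suppose that speech narrows each spoken $m$-gram down to a short list of a priori improbable candidates. Then, with high probability, the distance between speech marginals bounds the excess over the Bayes error for the whole family, up to a small additive term. The bound covers errors that are averages over $m$-grams, without any alignment, and the Hamming error when the lists also determine positions. Let $h$ be the entropy rate of the text and $I>0$ the information rate of the speech. If sentence length and perturbation order lie between $(1+\varepsilon)(\log d)/I$ and $d^{o(1)}$, and the perturbation has strength $d^{-o(1)}$, sequence-level cross-entropy training approaches the Bayes error with $d^{h/I+\varepsilon}$ utterances. We construct families on which no method does so with $d^{h/I-\varepsilon}$.
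\end{abstract}

\section{Introduction \& Related Work}
Speech recognizers can be trained from unpaired speech and text \cite{baevski}. The theory of this task relies on a position-wise relation between the two. \cite{wang23} gives sufficient conditions for adversarial training of such a mapping, and the guarantee in \cite{wang26} assumes true segment boundaries and a position-wise recognizer. Identifiability results for hidden Markov models \cite{gassiat} likewise use conditional independence.

Our starting point is \cite{yang}, which bounds the excess classification error by the distance between the true and the modeled speech distribution. This justifies maximizing the likelihood of speech under a fixed language model (LM), a criterion also used in decipherment \cite{knight}. The bound needs two conditions: the acoustic channel is memoryless and aligned, and the matrix of positional unigram probabilities has full column rank. The same work shows that neither condition can be dropped in the worst case. Similarly, \cite{mariooryad} observes that a flexible acoustic model can match the speech distribution while ignoring the text, and hypothesizes that conditional independence assumptions are required. Real speech, however, has coarticulation, speaker effects and variable durations, and neural acoustic models do not factorize. These results leave open whether the criterion is sound for such models, and how much untranscribed speech it needs.

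We address both questions by smoothed analysis \cite{spielman} of the language. The idea of randomizing an arbitrary language and taking a union bound over an arbitrary family is due to \cite{goldwasser}, the closest earlier work. There, random sentences are deleted from the language, the translators are deterministic and one-to-one, and the sample size is linear in the logarithm of the family size. Speech is a noisy function of text, so the Bayes decision depends on a posterior distribution, and noise hides most of the randomness of the language. This changes the exponent of the sample size. In this work, for a known, randomly perturbed LM, we:
\begin{itemize}
\item derive a classification error bound for every family of $e^d$ acoustic models, under a list condition on the true channel alone (Theorem \ref{thm:bound});
\item show that under this condition $d^{h/I+\varepsilon}$ utterances of suitable length suffice for cross-entropy training (Theorem \ref{thm:train});
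\item verify the condition for stationary ergodic speech with bounded durations and $I>0$, even without boundaries, and verify its stronger form, needed for the Hamming error, for aligned hidden Markov sources with positive transitions (Proposition \ref{prop:lists});
\item prove that the exponent $h/I$ is optimal in the worst case over families (Theorem \ref{thm:lower}).
\end{itemize}

\section{Classification Error Mismatch without Alignment}
Let $c=c_1^N\in\mathcal C^N$ be a sentence of $N\ge2$ labels from a finite set $\mathcal C$. Let $x$ be a whole utterance, taken from an arbitrary countable set. Its length need not be related to $N$. All logarithms are natural.

Given an error function $\Lambda[c,\tilde c]$, the Bayes decision $c^*(x)$ minimizes $\sum_c pr(c,x)\Lambda[c,\tilde c]$ over $\tilde c\in\mathcal C^N$, where $pr$ is the true distribution. The model-based decision $c^q(x)$ does the same for a model distribution $q$. The error mismatch is
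\[
\Delta_q^\Lambda=\sum_{c,x}pr(c,x)\big(\Lambda[c,c^q(x)]-\Lambda[c,c^*(x)]\big).
\]
For the averaged Hamming distance we write $\overline\Delta_q$. If $pr_n$ and $q_n$ denote the joint distributions of $(c_n,x)$, then \cite{ney,yang}
\begin{equation}\label{eq:ney}
\overline\Delta_q\le\overline D_q:=\frac1N\sum_{n=1}^N\|pr_n-q_n\|_1 .
\end{equation}

The Hamming distance is of little use when speech does not reveal label positions, so we also use errors that ignore positions. Fix $m\le N$ and put $M=N-m+1$. The \emph{windows} of $c$ are the $m$-grams $g_n=c_n^{n+m-1}$ for $1\le n\le M$. A \emph{window error} has the form
\[
\Lambda[c,\tilde c]=\frac1M\sum_{n=1}^M\lambda(g_n,\tilde c),\qquad 0\le\lambda\le1 .
\]
The main example is a local edit distance: $\lambda(g,\tilde c)$ is the smallest Levenshtein distance from $g$ to a substring of $\tilde c$, divided by $m$. For $m=N$, every error function with values in $[0,1]$ is a window error.

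Let $n_g(c)$ be the number of windows of $c$ equal to $g$. The joint distribution of a uniformly chosen window and the utterance is $pr(g,x)=\frac1M\sum_c n_g(c)pr(c,x)$, and $q(g,x)$ is defined likewise. Since $c^q$ is optimal for $q$, every window error satisfies
\begin{align}
\Delta_q^\Lambda&\le\sum_{g,x}\big(pr(g,x)-q(g,x)\big)\big(\lambda(g,c^q(x))-\lambda(g,c^*(x))\big)\notag\\
&\le\sum_{g,x}|pr(g,x)-q(g,x)|=:D_q^{(m)}.\label{eq:window}
\end{align}

\section{Unsupervised Recognition with Unstructured Models}
\subsection{Problem Statement}
A \emph{channel}, or acoustic model, is any conditional distribution $q(x|c)$. Let $\mathcal Q$ be a family of at most $e^d$ channels, $d\ge1$. For example, $\mathcal Q$ may consist of all settings of a neural network whose parameters occupy $d$ bits. The true channel $pr(x|c)$ is an unknown member of $\mathcal Q$. As in \cite{yang}, the LM $pr(c)$ is known and $q(c,x)=pr(c)q(x|c)$. We want to bound the mismatch in terms of
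\[
\epsilon_q:=\sum_x|pr(x)-q(x)| .
\]
There are two obstacles. A symmetry of the language gives different channels the same marginal. A very large family can contain the channel $q(x|c)=pr(x)$, which ignores the text.

\subsection{Sufficient Conditions for an Error Bound}
The first condition is that the language has some randomness that the family does not anticipate. Let $p_0$ be any distribution on $\mathcal C^N$. Fix an order $R\le N$ and a strength $0<\tau\le1/(4N^2)$. Every label string $g$ of length at most $R$ receives an independent uniform sign $\xi_g\in\{-1,1\}$, and
\begin{equation}\label{eq:lang}
w(c)=p_0(c)\prod_{\substack{1\le i\le j\le N\\ j-i<R}}\big(1+\tau\xi_{c_i^j}\big),\qquad Z=\sum_cw(c),\qquad pr(c)=\frac{w(c)}Z .
\end{equation}
Thus $p_0$ is multiplied by a log-linear $R$-gram model with small, position-independent weights. The product has at most $N^2$ factors, so the product and $Z$ both lie in $[3/4,4/3]$. In particular, $p_0(c)/2\le pr(c)\le2p_0(c)$. The family $\mathcal Q$ is fixed before the signs are drawn. The true channel and the model may be chosen from it afterwards.

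The second condition is that speech is informative about text. Fix $m\le R$ and $\kappa>0$, put $p_0(g)=\frac1M\sum_cn_g(c)p_0(c)$, and let
\[
\mathcal G=\{g\in\mathcal C^m:p_0(g)\le\kappa\}.
\]
\emph{Lists} of size $L$ are sets $T(x)\subseteq\mathcal G$ with $|T(x)|\le L$. Their \emph{miss rate} $\eta$ is the probability, under $p_0(c)pr(x|c)$ and for uniform $n$, that $g_n\notin T(x)$ or that $g_n$ occurs more than once in $c$. The \emph{list condition} asks that $\eta$ and $\kappa Ld$ be small. A list has prior probability at most $\kappa L$, so this says that speech carries more than $\log d$ nats about a window.

The lists are \emph{ordered} if there are maps $t_x:T(x)\to\{1,\dots,M\}$ such that $t_x(g')=t_x(g)+1$ whenever $g,g'\in T(x)$ and the last $m-1$ labels of $g$ are the first $m-1$ labels of $g'$. Lists appear only in the analysis and are not given to the learner. Finally, let
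\[
\omega(t)=\inf_{k\ge1}4^k\Big(t+\frac1{\sqrt{k!}}\Big),
\]
where $k$ is an integer. Taking the least $k$ with $k!\ge t^{-2}$ gives $\omega(t)=t^{1-o(1)}$ as $t\to0$.

\begin{theorem}\label{thm:bound}
Let the language be given by \eqref{eq:lang}, and fix $m\le R$ and $\kappa>0$. With probability at least $1-e^{-d}$ over the signs, the following holds for every true channel in $\mathcal Q$, all lists of size $L$ and miss rate $\eta$ for that channel, every $q\in\mathcal Q$ and every window error $\Lambda$:
\begin{equation}\label{eq:main}
\Delta_q^\Lambda\le D_q^{(m)}\le12\eta+24\sqrt L\;\omega\Big(\frac{\epsilon_q}\tau+\sqrt{\kappa d}\Big).
\end{equation}
If the lists are ordered, then also
\begin{equation}\label{eq:hamming}
\overline\Delta_q\le\overline D_q\le N^2\Big[20\eta+24\sqrt L\;\omega\Big(\frac{\epsilon_q}\tau+\sqrt{\kappa d}\Big)\Big].
\end{equation}
\end{theorem}

The theorem also applies to a true channel outside the family, provided it does not depend on the signs: add it to $\mathcal Q$ and replace $d$ by $d+1$.

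The proof starts from a fact familiar from the EM algorithm: differentiating a marginal likelihood with respect to an $m$-gram weight gives a posterior count. Lemma \ref{lem:grad} shows that, at random weights, two marginals can be close only if their derivatives are close. Lemma \ref{lem:pos} recovers the positions of the $m$-grams.

For two channels $pr(x|c)$ and $q(x|c)$ in $\mathcal Q$, define
\[
a(c,x)=pr(x|c)-q(x|c),\qquad F_x=\sum_cw(c)a(c,x)=Z\big(pr(x)-q(x)\big).
\]
For a function $f$ of the signs, let $\partial_gf=\frac12(f|_{\xi_g=1}-f|_{\xi_g=-1})$ and $|\nabla f|^2=\sum_{g\in\mathcal G}(\partial_gf)^2$. Put
\[
\Phi=\sum_x|F_x|=Z\epsilon_q,\qquad\Psi=\sum_x|\nabla F_x|,\qquad\sigma=\tau M\le\tfrac14 .
\]

\begin{lemma}\label{lem:grad}
With probability at least $1-e^{-d}$, every pair of channels in $\mathcal Q$ satisfies
\[
\Psi\le7\sigma\,\omega\big(\epsilon_q/\tau+\sqrt{\kappa d}\big).
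\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:grad}}\\
We use two standard facts about a function $f$ of independent uniform signs. If $f$ is a multilinear polynomial of degree at most $k$, then $(\E f^2)^{1/2}\le e^k\,\E|f|$ \cite[Thm.~9.22]{odonnell}. If flipping $\xi_g$ changes $f$ by at most $b_g$, then each of the events $\pm(f-\E f)\ge z$, for $z>0$, has probability at most $\exp(-2z^2/\sum_gb_g^2)$ \cite{mcdiarmid}. Condition on all signs outside $\mathcal G$, and fix a pair of channels.

\emph{Expectations.} As a function of the remaining signs,
\[
w(c)=\E[w(c)]\prod_{g\in\mathcal G}(1+\alpha_g\xi_g),\qquad
\alpha_g=\tanh\big(n_g(c)\operatorname{artanh}\tau\big)\le n_g(c)\tau .
\]
Hence $\sum_g\alpha_g^2\le\sigma^2$, and the squared coefficients of degree $j$ in the product sum to at most $\sigma^{2j}/j!$. Recall that $\E|\nabla f|^2$ is the sum of the squared coefficients of $f$, each multiplied by its degree. For $k\ge1$ we have $\sum_{j>k}j\sigma^{2j}/j!\le\sigma^2/k!$. Split $F_x=F_x^{\le k}+F_x^{>k}$ by degree. The triangle inequality over $c$ gives
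\[
\E|F_x^{>k}|\le\big(\E|\nabla F_x^{>k}|^2\big)^{1/2}\le\varrho_x:=\frac\sigma{\sqrt{k!}}\sum_c\E[w(c)]\,|a(c,x)| .
\]
Since $w(c)\le\frac43p_0(c)$ and $\sum_x|a(c,x)|\le2$, we have $\sum_x\varrho_x\le3\sigma/\sqrt{k!}$. With $K=\sqrt k\,e^k$,
\[
\E|\nabla F_x|\le\sqrt k\big(\E(F_x^{\le k})^2\big)^{1/2}+\varrho_x\le K\,\E|F_x^{\le k}|+\varrho_x\le K\,\E|F_x|+(K+1)\varrho_x .
\]
Summing over $x$ yields
\begin{equation}\label{eq:mean}
\E\Psi\le K\,\E\Phi+3(K+1)\sigma/\sqrt{k!} .
\end{equation}

\emph{Concentration.} The operator $\partial_g$ averages the ordinary derivative over $\xi_g\in[-1,1]$. So \eqref{eq:lang} gives, for $g\ne g'$,
\[
0\le\partial_gw(c)\le\tfrac43\tau n_g(c)p_0(c),\qquad0\le\partial_g\partial_{g'}w(c)\le\tfrac43\tau^2n_g(c)n_{g'}(c)p_0(c),
\]
while $\partial_g\partial_g=0$. Flipping $\xi_g$ therefore changes $\Phi$ and $\Psi$ by at most
\[
2\sum_x|\partial_gF_x|\le\tfrac{16}3\sigma p_0(g)\quad\text{and}\quad2\sum_x\sum_{g'\in\mathcal G}|\partial_g\partial_{g'}F_x|\le\tfrac{16}3\sigma^2p_0(g),
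\]
respectively. Moreover, $\sum_{g\in\mathcal G}p_0(g)^2\le\kappa$. For $z=7\sigma\sqrt{\kappa d}$, each of the inequalities $\E\Phi\le\Phi+z$ and $\Psi\le\E\Psi+z$ thus fails with probability at most $e^{-3d}$. There are at most $e^{2d}/2$ unordered pairs of distinct channels, so both inequalities hold for all pairs with probability at least $1-e^{-d}$. On this event, \eqref{eq:mean} and $K+1\le4^k$ give, for every $k$,
\[
\Psi\le4^k\Big(\Phi+z+\frac{3\sigma}{\sqrt{k!}}\Big)\le7\sigma\,4^k\Big(\frac{\epsilon_q}\tau+\sqrt{\kappa d}+\frac1{\sqrt{k!}}\Big).
\]
Taking the infimum over $k$ completes the proof.\hfill$\square$

\begin{lemma}\label{lem:pos}
If the true channel has ordered lists with miss rate $\eta$, then every model $q$ satisfies $\overline D_q\le N^2\big(D_q^{(m)}+8\eta\big)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:pos}}\\
Write $D=D_q^{(m)}$, and let $E$ be the event that some window of $c$ lies outside $T(x)$. A uniformly chosen window lies outside $T(x)$ with probability at most $2\eta$ under $pr$, and hence at most $2\eta+D/2$ under $q$. So $pr(E)\le2M\eta$ and $q(E)\le M(2\eta+D/2)$.

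Outside $E$, the values $t_x(g_1),\dots,t_x(g_M)$ are consecutive integers in $\{1,\dots,M\}$. This forces $t_x(g_n)=n$ for all $n$. Extend $t_x$ arbitrarily to $\mathcal C^m$ and let $n$ be uniform. The distributions of $(t_x(g_n),g_n,x)$ under $pr$ and $q$ have $\ell_1$ distance $D$, and this triple equals $(n,g_n,x)$ outside $E$. Let $D_n$ be the $\ell_1$ distance between the two distributions of $(g_n,x)$ for fixed $n$. Then
\[
\frac1M\sum_{n=1}^MD_n\le D+2pr(E)+2q(E)\le(M+1)(D+8\eta).
\]
Position $n$ belongs to window $\min(n,M)$, and this assignment uses each window at most $m$ times. Hence $\overline D_q\le\frac mN\sum_nD_n\le m(M+1)(D+8\eta)$. Finally, $m(M+1)\le(N+2)^2/4\le N^2$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:bound}}\\
We work on the event of Lemma \ref{lem:grad}. For $g\in\mathcal G$, define
\[
\nu_g(c)=\frac{1+\tau\xi_g}\tau\cdot\frac{(1+\tau)^{n_g(c)}-(1-\tau)^{n_g(c)}}{2(1+\tau\xi_g)^{n_g(c)}},
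\]
so that $\partial_gw(c)=\tau\nu_g(c)w(c)/(1+\tau\xi_g)$. Then
\begin{equation}\label{eq:count}
\Big|\frac1M\sum_c\nu_g(c)pr(c)a(c,x)\Big|=\frac{1+\tau\xi_g}{\sigma Z}|\partial_gF_x|\le\frac5{3\sigma}|\partial_gF_x| .
\end{equation}
With $n_g$ in place of $\nu_g$, the left side would be $|pr(g,x)-q(g,x)|$. We have $\nu_g=n_g$ when $n_g\le1$, and otherwise
\[
0\le\nu_g\le n_g\Big(\frac{1+\tau}{1-\tau}\Big)^{n_g-1}\le2n_g .
\]
Summed over $g$ and $x$, the cost of this replacement is therefore at most twice the $pr$-probability that a random window is repeated, which makes it at most $4\eta$. The Cauchy--Schwarz inequality on each list gives
\[
\sum_x\sum_{g\in T(x)}|pr(g,x)-q(g,x)|\le4\eta+\frac{5\sqrt L}{3\sigma}\Psi .
\]
The distance $D_q^{(m)}$ is twice the sum of the positive parts of $pr(g,x)-q(g,x)$. The pairs with $g\notin T(x)$ contribute at most $2\eta$ to that sum. Hence
\[
D_q^{(m)}\le12\eta+\frac{10\sqrt L}{3\sigma}\Psi .
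\]
Lemma \ref{lem:grad} and \eqref{eq:window} now give \eqref{eq:main}. Lemma \ref{lem:pos} and \eqref{eq:ney} give \eqref{eq:hamming}.\hfill$\square$

\subsection{Sample Size for the Sequence-Level Training Criterion}
Given independent utterances $x^{(1)},\dots,x^{(S)}$ from $pr(x)$, the criterion of \cite{yang} is
\[
\mathcal L(q)=-\frac1S\sum_{i=1}^S\log\sum_cpr(c)\,q(x^{(i)}|c).
\]
Fix $0<I\le h$ and $0<\gamma<I/3$. We consider a sequence of problems with $d\to\infty$ and
\begin{equation}\label{eq:regime}
\begin{gathered}
N=d^{o(1)},\qquad\tau=d^{-o(1)},\qquad m=\Big\lceil\frac{\log d}{I-3\gamma}\Big\rceil\le R,\\
\kappa=e^{-m(h-\gamma)},\qquad L=e^{m(h-I+\gamma)}.
\end{gathered}
\end{equation}
These values describe text with entropy $h$ per label, of which speech removes $I$. Section \ref{sec:lists} makes this precise.

\begin{theorem}\label{thm:train}
Assume \eqref{eq:lang} and \eqref{eq:regime}, and let the true channel in $\mathcal Q$ have lists of size $L$ and miss rate $\eta$. Let
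\[
S\ge d^{\,h/(I-3\gamma)} .
\]
For large $d$, with probability at least $1-2e^{-d}$ over the signs and the utterances, every $q\in\mathcal Q$ with $\mathcal L(q)\le\mathcal L(pr)+d/S$ satisfies
\[
\Delta_q^\Lambda\le12\eta+d^{-\Omega(1)}
\]
for every window error $\Lambda$. If the lists are ordered, then also $\overline\Delta_q\le20N^2\eta+d^{-\Omega(1)}$. In particular, these bounds hold for every minimizer of $\mathcal L$ over $\mathcal Q$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm:train}}\\
We first bound $\epsilon_q$ by the usual Hellinger argument, cf.\ \cite{barron}. Let $H_q^2=\sum_x(\sqrt{pr(x)}-\sqrt{q(x)})^2$. Given the signs,
\[
\E\,e^{-S(\mathcal L(q)-\mathcal L(pr))/2}=(1-H_q^2/2)^S\le e^{-SH_q^2/2}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-d}$ all $q\in\mathcal Q$ satisfy
\begin{equation}\label{eq:hell}
\epsilon_q^2/4\le H_q^2\le\mathcal L(q)-\mathcal L(pr)+4d/S .
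\end{equation}
For large $d$ we have $S\ge1/\kappa$, so the models in the statement have $\epsilon_q\le5\sqrt{\kappa d}$. The argument of $\omega$ in Theorem \ref{thm:bound} is then at most $t=6\sqrt{\kappa d}/\tau$. By \eqref{eq:regime}, $\kappa Ld\le e^{-m\gamma}$, and both $N$ and $1/\tau$ are $e^{o(m)}$. Thus $t\to0$. Also $t\ge e^{-mh/2}$, so $\omega(t)\le te^{o(m)}$. We conclude that
\[
N^2\sqrt L\,\omega(t)\le e^{-m\gamma/2+o(m)}=d^{-\Omega(1)},
\]
and Theorem \ref{thm:bound} gives both claims.\hfill$\square$

\medskip
For comparison, the argument for \eqref{eq:hell} applied to transcribed pairs $(c,x)$ gives $\overline\Delta_q\le4\sqrt{d/S}$ for supervised training. Removing the transcriptions thus raises the sufficient sample size from order $d$ to $d^{h/I+\varepsilon}$, where $\varepsilon\to0$ as $\gamma\to0$. For clear speech, $I$ is close to $h$ and the exponent is close to one.

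\section{Discussions}
We first verify the list condition for broad classes of speech. We then show that the exponent $h/I$ cannot be improved.

\subsection{Validity of the List Condition}\label{sec:lists}
Let $(c_n,y_n)_{n\in\mathbb Z}$ be a fixed stationary ergodic process, where $y_n$ is a possibly empty string of at most $b$ speech units from a finite alphabet. Let $x=y_1\cdots y_N$ be the concatenation, with the boundaries removed. Suppose that $(c_1^N,x)$ has distribution $p_0(c)pr(x|c)$, and write $p_0$ also for the probabilities of the process. Let $h$ be the entropy rate of the labels, and define
\[
H_k=H(c_1^k\,|\,y_1\cdots y_k),\qquad I=h-\liminf_{k\to\infty}H_k/k .
\]

\begin{proposition}\label{prop:lists}
Let $I>0$ and assume \eqref{eq:regime}.
\begin{itemize}
\item[(a)] There are lists of size $L$ with $\eta\to0$.
\item[(b)] Suppose also that each $y_n$ is a single unit $x_n$, and that $(c_n,x_n)$ is a function of the $n$-th state of a stationary finite Markov chain with positive transition probabilities. Then there are ordered lists of size $L$ with $\eta=d^{-\Omega(1)}$.
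\end{itemize}
\end{proposition}

Part (a) allows insertions, deletions and unbounded acoustic memory. Part (b) includes a positive bigram LM with any informative memoryless channel, and also channels with a hidden acoustic state. In both parts, the positional unigram matrix of $p_0$ has rank one, and the other members of $\mathcal Q$ are unrestricted.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:lists}}\\
(a) Choose $k$ with $(H_k+\log(bk+1))/k\le h-I+\gamma/3$. Give the block of $k$ labels at position $i$ the cost $-\log p_0(c_i^{i+k-1}|y_i\cdots y_{i+k-1})$. By the ergodic theorem, with probability tending to one, the blocks inside a window have total cost at most $m(H_k+k\gamma/3)$. The blocks starting in some residue class modulo $k$ then have total cost at most $m(H_k/k+\gamma/3)$. They tile the window except for fewer than $2k$ labels.

Let $T(x)$ contain every $g\in\mathcal G$ that meets this last bound for some residue class and some consecutive pieces of $x$, with one piece of at most $bk$ units per block. Counting residue classes, starting points, piece lengths, uncovered labels and covered labels gives, for large $d$,
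\[
|T(x)|\le k\,(bN+1)\,(bk+1)^{m/k}\,|\mathcal C|^{2k}\,e^{m(H_k/k+\gamma/3)}\le L .
\]
By the Shannon--McMillan theorem, $-\frac1m\log p_0(g_n)\to h$ in probability. So $g_n\in\mathcal G$, and hence $g_n\in T(x)$, with probability tending to one.

If $g_n$ also occurs earlier in the sentence, it is determined by the past $(c_i)_{i<n}$ and the offset of that occurrence. Given the past, there are at most $N$ such strings. By the ergodic theorem, $-\frac1m\log p_0(g_n|(c_i)_{i<n})\to h>0$ in probability. An earlier occurrence therefore has probability at most $o(1)+Ne^{-mh/2}=o(1)$. Later occurrences are handled by reversing time. Stationarity makes all these estimates uniform in $n$.

(b) We use the bounded differences inequality for Markov chains \cite{paulin}. For a possibly inhomogeneous finite chain whose transition probabilities are bounded below by a positive constant, it states the following. A function of $O(m)$ states that changes by $O(1)$ in each state deviates from its mean by a fixed multiple of $m$ with probability $e^{-\Omega(m)}$. This applies uniformly to all subsequences of our chain. It covers block counts. It also covers the log-probabilities of windows of $(c_n)$, $(x_n)$ and $(c_n,x_n)$, because the transitions are positive, so that changing one state changes such a probability by a bounded factor.

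Let $\mu_j$ be the law of the process $(c_{n+j},x_n)_n$. As $|j|\to\infty$, it converges weakly to the product $\mu_\infty$ of the label law and the speech law. Since $I>0$, we have $\mu_0\ne\mu_\infty$. If $\mu_j=\mu_0$ for some $j\ne0$, then $\mu_{lj}=\mu_0$ for all $l$, which would give $\mu_0=\mu_\infty$. So $\mu_0$ lies outside the closed set $\{\mu_j:j\ne0\}\cup\{\mu_\infty\}$. Consequently there are $k$ and $\varepsilon>0$ such that the $k$-block marginals of $\mu_0$ and $\mu_j$ differ by at least $3\varepsilon$ in maximum norm for every $j\ne0$.

Say that a string of $m-1$ labels \emph{fits at $n$} if, when paired with $x_n^{n+m-2}$, its empirical $k$-block distribution is within $\varepsilon$ of the marginal of $\mu_0$. With probability $1-N^2e^{-\Omega(m)}$, every $(m-1)$-gram of the true sentence fits at its own position and nowhere else. In that case no window is repeated.

Put $g\in\mathcal G$ into $T(x)$, with $t_x(g)=n$, if its first $m-1$ labels fit at $n$ only, its last $m-1$ labels fit at $n+1$ only, and $p_0(g|x_n^{n+m-1})\ge N/L$. These lists are ordered and have size at most $L$. The variables $-\log p_0(g_n)$ and $-\log p_0(g_n|x_n^{n+m-1})$ have means $m(h+o(1))$ and $m(h-I+o(1))$. Concentration therefore gives $\eta\le N^2e^{-\Omega(m)}=d^{-\Omega(1)}$.\hfill$\square$

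\subsection{Necessity of $d^{h/I}$ Utterances}
Fix integers $A,B\ge2$. Let $\mathcal C=\mathbb Z_A\times\{1,\dots,B\}$ and let $p_0$ be uniform. Write a sentence as $c=(u,v)$, with $u\in\mathbb Z_A^N$ and $v\in\{1,\dots,B\}^N$. Our channels reveal $u$ and hide $v$, which corresponds to
\[
h=\log(AB),\qquad I=\log A .
\]
The resulting ratios $h/I$ are dense in $(1,\infty)$.

\begin{theorem}\label{thm:lower}
Let the language be given by \eqref{eq:lang} with this $p_0$ and any admissible $R$ and $\tau$. For each $1\le s\le N$ there is a family $\mathcal Q$, independent of the signs, with $\log|\mathcal Q|\le9s^4A^s\log B$ and the following properties.
\begin{itemize}
\item[(a)] For $2\le m\le N$, every member has ordered lists with $\kappa=(AB)^{-m}$, $L=NB^m$ and $\eta\le N^2A^{1-m}$.
\item[(b)] Let $0<\delta<1$ and $S\le\delta A^{s-1}B^s/64$. With probability at least $1-\delta$ over the signs, every method that knows the signs and maps $S$ utterances to a decision rule has expected Hamming mismatch at least $1/(16B)$ for some true channel in $\mathcal Q$. If $s=N$, this holds for all signs and all $S$.
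\end{itemize}
\end{theorem}

To compare with Theorem \ref{thm:train}, take the largest $s\le N$ with $9s^4A^s\log B\le d$. Under \eqref{eq:regime}, part (a) gives ordered lists with $N^2\eta\to0$, so Theorem \ref{thm:train} applies to every member. Either $s=N$ or $A^s=d^{1-o(1)}$. In both cases, part (b) shows that $d^{h/I-\varepsilon}$ utterances are insufficient for large $d$.

The required sentence length is also sharp. If $N\le(1-\varepsilon)(\log d)/I$, then $s=N$ for large $d$, and no amount of speech suffices. If $R=N\ge(1+\varepsilon)(\log d)/I$, the requirement $m\le R$ in \eqref{eq:regime} holds for small $\gamma$ and large $d$.

The proof lets the channel store the short-range statistics of $u$ and cancel them. Under \eqref{eq:lang}, we have $pr(u)=A^{-N}r(u)/Z$, where
\[
r(u)=\E_v\prod_U(1+\tau\xi_{c_U})\in[3/4,4/3].
\]
Here $U$ ranges over the intervals in $\{1,\dots,N\}$ of length at most $R$, $c_U$ is the corresponding substring of $c=(u,v)$, and $\E_u,\E_v$ denote uniform averages.

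\begin{lemma}\label{lem:compress}
There is a function $\hat r:\mathbb Z_A^N\to[3/4,4/3]$, depending on the signs, such that
\[
\E_\xi\E_u\big(r(u)-\hat r(u)\big)^2\le B^{-s}.
\]
As the signs vary, $\hat r$ ranges over at most $\exp(8s^4A^s\log B)$ functions. If $s=N$, then $\hat r=r$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:compress}}\\
Expand $r=\sum_J\tau^{|J|}\chi_J$, where $J$ ranges over sets of intervals of length at most $R$ and $\chi_J(u)=\E_v\prod_{U\in J}\xi_{c_U}$. Join two intervals of $J$ when they intersect. The connected components cover disjoint intervals, so $\chi_J$ factorizes over the components. Let $r_s$ be the part of the expansion in which every component covers at most $s$ positions. Let $\hat r$ be $r_s$ clipped to $[3/4,4/3]$. Then $|r-\hat r|\le|r-r_s|$, and $r_N=r$.

\emph{Counting.} By the factorization, $r_s(u)=\sum\prod_i\zeta(u_{V_i})$, where the sum is over collections of disjoint intervals $V_i$ of length at most $s$. Here $\zeta(u_V)$ is the sum of $\tau^{|J|}\chi_J(u)$ over the connected sets $J$ with union $V$. It depends on $u$ and $V$ only through the string $u_V$, and there are at most $2A^s$ such strings. Each value of $\zeta$ has the form $B^{-s}\sum_{j=1}^{s^2}k_j\tau^j$ with integers $|k_j|\le2^{s^2}B^s$. This leaves at most $B^{4s^4}$ possibilities per string, which proves the count.

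\emph{Approximation.} Let $J$ consist of $j$ intervals that cover $l$ positions in total. Take $c=(u,v)$ and $c'=(u,v')$ with independent uniform $v,v'$. Then $\E_\xi\chi_J(u)^2$ is the probability that the $2j$ strings $c_U,c'_U$, for $U\in J$, can be split into pairs of equal strings. There are at most $2^jj!$ pairings. Paired strings belong to different sentences or start at different positions. A pairing therefore forces each of the $2l$ covered variables $v_i,v'_i$ to equal a different one of them. At most $l$ variables remain free, so this has probability at most $B^{-l}$. Hence $\E_\xi\chi_J(u)^2\le2^jj!\,B^{-l}$.

Every $J$ omitted from $r_s$ has $l>s$, and there are at most $N^{2j}/j!$ sets of size $j$. The triangle inequality gives
\[
\big(\E_\xi\E_u(r-r_s)^2\big)^{1/2}\le B^{-s/2}\sum_{j\ge1}\frac{(\sqrt2\,\tau N^2)^j}{\sqrt{j!}}\le B^{-s/2},
\]
because $\sqrt2\,\tau N^2<1/2$.\hfill$\square$

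\medskip\noindent\textbf{Proof of Theorem \ref{thm:lower}}\\
Let $\mathbf1=(1,\dots,1)\in\mathbb Z_A^N$. Assign $u$ to the bucket $\beta(u)=(u_2-u_1,\dots,u_s-u_1)$. There are $A^{s-1}$ buckets of equal size, and $\beta(u+\mathbf1)=\beta(u)$. A \emph{key} $\theta$ assigns a bit $\theta_i\in\{0,1\}$ to every bucket $i$. For each key, and each function $\hat r$ that can arise in Lemma \ref{lem:compress}, the family contains the channel
\[
x=\begin{cases}(u+\theta_{\beta(u)}\mathbf1,\;1)&\text{with probability }3/(4\hat r(u)),\\ (u,\;0)&\text{otherwise.}\end{cases}
\]
The size bound follows from Lemma \ref{lem:compress}, since there are $2^{A^{s-1}}$ keys.

(a) For a given channel, $x$ determines $u$. If all $(m-1)$-grams of $u$ are distinct, let $T(x)$ consist of the $m$-grams whose first components form a window of $u$, and let $t_x$ give the position of that window. Otherwise let $T(x)$ be empty. These lists are ordered and have size at most $NB^m$. In the first case, every window of $c$ is listed and none is repeated. The second case has probability at most $N^2A^{1-m}$ under $p_0$.

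(b) By Markov's inequality, $\E_u(r-\hat r)^2\le B^{-s}/\delta$ with probability at least $1-\delta$. Fix such signs and their $\hat r$, and draw the key uniformly. We use Assouad's method \cite{tsybakov}. With $\rho=r/\hat r$, the distribution of speech satisfies
\begin{equation}\label{eq:key}
pr_\theta(y,1)=\frac3{4Z}A^{-N}\rho(y-\theta_{\beta(y)}\mathbf1)\ge\frac14A^{-N},
\end{equation}
and $pr_\theta(y,0)$ does not depend on $\theta$. Suppose that $\theta$ and $\theta'$ differ only in bucket $i$. We bound the KL divergence by the $\chi^2$ divergence and use $Z,\hat r\ge3/4$:
\begin{align*}
D_{\mathrm{KL}}(pr_\theta\|pr_{\theta'})&\le4A^{-N}\sum_{y:\beta(y)=i}\big(\rho(y)-\rho(y-\mathbf1)\big)^2\\
&\le32A^{-N}\sum_{y:\beta(y)=i}\big(r(y)-\hat r(y)\big)^2=:K_i .
\end{align*}
We have $\sum_iK_i\le32B^{-s}/\delta$. By Pinsker's inequality, every estimate of $\theta_i$ from $S$ utterances is wrong with probability at least $\frac12(1-\sqrt{SK_i/2})$. By concavity of the square root, the average of this bound over the buckets is at least
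\[
\frac12\Big(1-\sqrt{\frac{16S}{\delta A^{s-1}B^s}}\Big)\ge\frac14 .
\]

Now consider the decision at position $n$ for $x=(y,1)$. The true label has first component $y_n-\theta_{\beta(y)}$. The Bayes decision is therefore correct with conditional probability at least $1/B$, while a decision with any other first component is never correct. Choosing the right first component amounts to estimating $\theta_{\beta(y)}$ correctly. Every $x$ contributes a nonnegative amount to the mismatch. By \eqref{eq:key}, the mismatch averaged over keys and training samples is at least
\[
\frac1B\cdot\frac14\cdot\frac14=\frac1{16B}.
\]
Some key attains this bound. If $s=N$, all $K_i$ vanish, so neither the signs nor $S$ need to be restricted.\hfill$\square$

\subsection{Sentence Error and Limitations}
The exponent $h/I$ is a cost of counting errors on labels. For the sentence error, no list condition is needed. Let $m=R=N$, and suppose that $p_0(c)\le\kappa$ for all $c$. Then $\nu_g=n_g$, and on the event of Lemma \ref{lem:grad}, \eqref{eq:count} shows that the maximum a posteriori rule has sentence error mismatch at most
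\[
\sqrt2\sum_x\Big(\sum_c\big(pr(c,x)-q(c,x)\big)^2\Big)^{1/2}\le17\,\omega\big(\epsilon_q/\tau+\sqrt{\kappa d}\big).
\]
The left side bounds the mismatch because, for each $x$, only the sentences $c^*(x)$ and $c^q(x)$ contribute to the first line of \eqref{eq:window}. By \eqref{eq:hell}, $d^{1+\varepsilon}$ utterances then suffice for every true channel in $\mathcal Q$, provided that $\kappa d\to0$ and $\tau=d^{-o(1)}$.

Several limitations remain. The results assume an exact LM and give no efficient algorithm for minimizing $\mathcal L$. For long unsegmented utterances they control the local edit distance, which charges little for reordering long stretches, and they do not control the full Levenshtein distance. The lower bound concerns particular families, and structured families may need far fewer utterances. Finally, Theorem \ref{thm:train} needs the perturbation order $R$ to exceed $(\log d)/I$. We do not know whether this is necessary when $N$ is much larger than $R$.

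\section{Conclusion}
For a known language with a small random $m$-gram perturbation, we bounded the classification error mismatch by the distance between speech marginals, up to a small additive term and without any structure in the acoustic models. The bound asks that speech carry more information about an $m$-gram than the logarithm of the model's description length $d$. It holds for window errors, and for the Hamming error when the lists are ordered. In the regime \eqref{eq:regime}, single-stage cross-entropy training approaches the Bayes error with $d^{h/I+\varepsilon}$ untranscribed utterances. For the Hamming error, no method has a smaller exponent in the worst case.

\end{document}
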